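\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asp}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\title[Optimal investment with constraints and exploration]{Optimal investment with portfolio constraints and exploration: a pathwise approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the entropy-regularized Merton problem with logarithmic utility and an interval constraint on the portfolio, Chau, Nguyen and Nguyen found the value function in closed form and showed that the optimal policy is a truncated Gaussian. We prove this theorem from It\^o's formula and the inequality $\ln y\le y-1$, without dynamic programming and without solving a differential equation. The investor's growth rate is an affine function of the logarithm of the truncated Gaussian density. Consequently, the reward of any policy equals a constant, minus a relative entropy, plus a stochastic integral. This also gives uniqueness of the optimizer and the exact loss of every other policy. The argument covers the unconstrained logarithmic problem with no added integrability assumption, and the constrained problem with quadratic utility, where it corrects a sign in the value function.
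\end{abstract}

\maketitle

\section{Introduction}

Reinforcement learning (RL) lets an agent learn about her environment by trying random actions. For diffusion models, \citet{WZZ} described this exploration by a probability density over actions and rewarded the agent for its entropy. Their framework was applied to mean--variance portfolio selection by \citet{WZ} and to the Kelly criterion, that is, logarithmic utility, by \citet{JSW}.

Portfolio constraints were studied by \citet{CNN}. Their main result, Theorem 4.1, solves the logarithmic problem when the fraction of wealth in the stock must lie in $[a,b]$. It gives the value function, the optimal policy, which is a truncated Gaussian, and the optimal wealth. Their Theorems 3.1 and 6.1 are the companion results without constraints and with quadratic utility. The proof passes from the dynamic programming principle to a Hamilton--Jacobi--Bellman (HJB) equation and maximizes the Hamiltonian by the Donsker--Varadhan formula. An ansatz then reduces the resulting nonlinear PDE to ordinary differential equations. The verification that the solution dominates the reward of every admissible policy is left implicit.

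Later work treats richer models, also through the HJB equation. \citet{NN} prove existence of classical solutions and a verification theorem under stochastic volatility and interval constraints. \citet{DDJZ} study a recursive criterion which contains the unconstrained logarithmic problem, for square-integrable policies. The closest argument to ours is that of \citet{LYYZ}, who include consumption and constrain the mean of the policy. They solve the HJB equation by an ansatz and verify the solution with an entropy-gap identity and It\^o's formula, under an admissibility condition that makes the stochastic integral a martingale. Relative entropy appears in the same way in the linear--quadratic verification of \citet{BHYZ}.

In this paper, we compute the reward of an arbitrary policy directly. If $g$ is the classical growth rate, $m$ the exploration weight and $\lambda^*$ the truncated Gaussian density, then
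\[
g=c+m\ln\lambda^*
\]
for an explicit constant $c$. So the average growth rate under a density $\lambda$, plus its entropy reward, is $c-m\int\lambda\ln(\lambda/\lambda^*)$. The value, the optimal policy and its uniqueness can all be read off from this expression. There is no candidate value function to construct and then verify. The complete proof of the main theorem consists of Section~\ref{se:identity} and the paragraphs following Theorem~\ref{thm:con}.

The ingredients are classical. Maximizing the growth rate at each instant is the standard treatment of logarithmic utility under constraints; see \citet{CK}. Positivity of relative entropy is Gibbs' inequality, and its use as an optimality gap is known from the works above. \citet[Remark 3]{NN} point out that the entropy acts as an extra rate of return. For quadratic utility we complete the square, as in linear--quadratic control; see \citet{ZL}. Our contribution is to show that these ingredients replace the whole HJB analysis of the three theorems, over the full admissible classes of \citet{CNN}. We do not revisit their policy improvement results or learning algorithms.

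Section~\ref{se:form} sets up the problem and derives the identity for the reward. Sections~\ref{se:unc} and~\ref{se:con}, which are independent of each other, apply it without and with constraints. Quadratic utility is the subject of Section~\ref{se:quad}, and Section~\ref{se:concl} concludes. The Appendix contains the proofs of the two companion theorems.

\medskip
\noindent\textbf{Notation.} The standard normal density and distribution function are $\varphi$ and $\Phi$. We write $\cN(\cdot\,|\alpha,\beta^2)|_I$ for the normal density with mean $\alpha$ and variance $\beta^2$, conditioned on the interval $I$. Since $\pi$ denotes a portfolio, the number $3.14\ldots$ is written $\pi_e$. We set $0\ln0=0$.

\section{Formulation}\label{se:form}

Let $W$ be a Brownian motion on $[0,T]$. The market consists of a bank account with interest rate $r$ and a stock with $dS_s=S_s(\mu\,ds+\sigma\,dW_s)$, where $\mu>r$ and $\sigma>0$. The Sharpe ratio and the Merton fraction are
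\[
\rho:=\frac{\mu-r}{\sigma},\qquad \alpha:=\frac{\mu-r}{\sigma^2}.
\]
The investor starts at time $t$ with wealth $x>0$. The fraction of her wealth in the stock must lie in a closed interval $\cC\subseteq\R$ with endpoints $-\infty\le a<b\le\infty$.

\subsection{The problem without exploration}\label{se:classic}

A strategy $(\pi_s)$ generates the wealth $dX_s=X_s[(r+(\mu-r)\pi_s)ds+\sigma\pi_s\,dW_s]$. Hence $d\ln X_s=g(\pi_s)ds+\sigma\pi_s\,dW_s$, where the growth rate is
\begin{equation}\label{eq:g}
g(\pi):=r+(\mu-r)\pi-\frac{\sigma^2}{2}\pi^2=r+\frac{\rho^2}{2}-\frac{\sigma^2}{2}(\pi-\alpha)^2 .
\end{equation}
For bounded $\cC$, it follows that $\E[\ln X_T]$ is maximized by the point $\pi^0$ of $\cC$ nearest to $\alpha$, and the maximum is $\ln x+g(\pi^0)(T-t)$.

\subsection{The problem with exploration}

A policy is a jointly measurable family of probability densities $\lambda(\cdot\,|s,x)$ on $\cC$. With $\lambda_s:=\lambda(\cdot\,|s,X_s)$, the exploratory wealth $X=X^\lambda$ solves
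\begin{equation}\label{eq:X}
dX_s=X_s\Big(r+(\mu-r)\int_\cC\pi\lambda_s\,d\pi\Big)ds+\sigma q_sX_s\,dW_s,
\qquad q_s:=\Big(\int_\cC\pi^2\lambda_s\,d\pi\Big)^{1/2},
\end{equation}
with $X_t=x$. For an exploration weight $m>0$, the reward and its expectation are
\[
R^\lambda:=\ln X_T-m\int_t^T\!\!\int_\cC\lambda_s\ln\lambda_s\,d\pi\,ds,
\qquad J(t,x;\lambda):=\E[R^\lambda].
\]
We use the admissible class of \citet{CNN}.

\begin{asp}\label{asp}
A policy is admissible if, for each initial pair $(t,x)$, equation \eqref{eq:X} has a unique strong solution, this solution is positive, and $J(t,x;\lambda)<\infty$. The value $-\infty$ is allowed.
\end{asp}

The optimal value function $v(t,x;m)$ is the supremum of $J(t,x;\lambda)$ over admissible policies.

\subsection{A pathwise identity for the reward}\label{se:identity}

Put
\[
\beta:=\frac{\sqrt m}{\sigma},\qquad A:=\frac{a-\alpha}{\beta},\qquad B:=\frac{b-\alpha}{\beta},\qquad Z:=\Phi(B)-\Phi(A),
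\]
and let $\lambda^*(\pi):=\cN(\pi|\alpha,\beta^2)|_\cC=\frac1{\beta Z}\varphi\big(\frac{\pi-\alpha}{\beta}\big)$. Taking logarithms and comparing with \eqref{eq:g}, we find
\begin{equation}\label{eq:key}
g=c+m\ln\lambda^*\ \text{ on }\cC,\qquad
c:=r+\frac{\rho^2}{2}+\frac m2\ln\frac{2\pi_em}{\sigma^2}+m\ln Z .
\end{equation}
For densities $\ell$ and $p>0$ on $\cC$, the inequality $\ln y\le y-1$ gives $\ell\ln(\ell/p)\ge\ell-p$, with equality only where $\ell=p$. Integrating, we obtain Gibbs' inequality for the relative entropy:
\begin{equation}\label{eq:gibbs}
D(\ell|p):=\int_\cC\ell\ln\frac{\ell}{p}\,d\pi\in[0,\infty],\qquad D(\ell|p)=0\iff \ell=p\ \text{a.e.}
\end{equation}

\begin{lm}\label{lm}
Let $X$ be a positive solution of \eqref{eq:X}, and let $N_s:=\sigma\int_t^sq_u\,dW_u$. Almost surely,
\begin{equation}\label{eq:path}
R^\lambda=\ln x+c\,(T-t)-m\int_t^TD(\lambda_s|\lambda^*)\,ds+N_T .
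\end{equation}
\end{lm}

\begin{proof}
The stochastic integral in \eqref{eq:X} exists and $X$ is continuous and positive, so $\int_t^Tq_s^2\,ds<\infty$ a.s. By It\^o's formula and \eqref{eq:key},
\[
\ln X_T-\ln x-N_T=\int_t^T\!\!\int_\cC g\,\lambda_s\,d\pi\,ds
=c\,(T-t)+m\int_t^T\!\!\int_\cC\lambda_s\ln\lambda^*\,d\pi\,ds .
\]
These integrals converge absolutely because $g$ is quadratic. Now subtract $m\int_t^T\!\int_\cC\lambda_s\ln\lambda_s\,d\pi\,ds$.
\end{proof}

Whenever $\E[N_T]=0$, taking expectations in \eqref{eq:path} gives
\begin{equation}\label{eq:gap}
J(t,x;\lambda)=\ln x+c\,(T-t)-m\,\E\int_t^TD(\lambda_s|\lambda^*)\,ds\ \in[-\infty,\infty).
\end{equation}
Below, we call $\lambda^*$ the \emph{unique} optimal policy if every policy that is optimal at $(t,x)$ satisfies $\lambda_s=\lambda^*$, as densities, $ds\otimes d\PP$-a.e.

\section{Unconstrained investment with exploration}\label{se:unc}

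We begin with $\cC=\R$, so that $Z=1$. The following statement contains Theorem 3.1 of \citet{CNN}.

\begin{thm}\label{thm:unc}
Let $\cC=\R$. Every admissible policy satisfies \eqref{eq:gap}, and for $(t,x)\in[0,T]\times(0,\infty)$,
\[
v(t,x;m)=\ln x+\Big(r+\frac{\rho^2}{2}+\frac m2\ln\frac{2\pi_em}{\sigma^2}\Big)(T-t).
\]
The unique optimal policy is $\lambda^*=\cN\big(\cdot\,\big|\frac{\mu-r}{\sigma^2},\frac m{\sigma^2}\big)$, and the optimal wealth solves
\[
dX_s=(r+\rho^2)X_s\,ds+\sqrt{m+\rho^2}\,X_s\,dW_s .
\]
\end{thm}

The one issue here is that Assumption~\ref{asp} does not require $N$ to be a true martingale. In Appendix~\ref{ap:unc}, a second use of Gibbs' inequality shows that both sides of \eqref{eq:gap} equal $-\infty$ unless $N$ is a square-integrable martingale. That argument applies to any interval $\cC$, so it also covers one-sided constraints such as $\cC=[0,\infty)$.

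\section{Constrained investment with exploration}\label{se:con}

\subsection{The optimal policy}

We now come to the main theorem. It is Theorem 4.1 of \citet{CNN}, with uniqueness and the loss formula \eqref{eq:gap} added.

\begin{thm}\label{thm:con}
Let $\cC=[a,b]$ with real $a<b$. Every admissible policy satisfies \eqref{eq:gap}, and for $(t,x)\in[0,T]\times(0,\infty)$,
\[
v(t,x;m)=\ln x+\Big(r+\frac{\rho^2}{2}+\frac m2\ln\frac{2\pi_em}{\sigma^2}+m\ln Z\Big)(T-t).
\]
The unique optimal policy is $\lambda^*=\cN\big(\cdot\,\big|\frac{\mu-r}{\sigma^2},\frac m{\sigma^2}\big)\big|_{[a,b]}$, and the optimal wealth solves
\begin{equation}\label{eq:Xopt}
dX_s=\big(r+(\mu-r)\pi^*\big)X_s\,ds+\sigma q^*X_s\,dW_s,
\end{equation}
where $q^*>0$ and
\begin{equation}\label{eq:mom}
\begin{aligned}
\pi^*&=\alpha+\beta\,\frac{\varphi(A)-\varphi(B)}{Z},\\
(q^*)^2&=(\pi^*)^2+\beta^2\bigg(1+\frac{A\varphi(A)-B\varphi(B)}{Z}-\Big(\frac{\varphi(A)-\varphi(B)}{Z}\Big)^2\bigg).
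\end{aligned}
\end{equation}
\end{thm}

\begin{proof}
Since $q_s\le\max(|a|,|b|)$, we have $\E[N_T]=0$, and \eqref{eq:gap} holds. By \eqref{eq:gibbs}, $J(t,x;\lambda)\le\ln x+c\,(T-t)$, with equality exactly when $\lambda_s=\lambda^*$ a.e.

For the constant policy $\lambda^*$, equation \eqref{eq:X} is \eqref{eq:Xopt}, with $\pi^*$ and $(q^*)^2$ the first two moments of $\lambda^*$. Its unique solution is a geometric Brownian motion. Thus $\lambda^*$ is admissible and attains the bound.

Finally, under $\lambda^*$ the variable $y=(\pi-\alpha)/\beta$ has density $\varphi/Z$ on $[A,B]$. Integrating $y\varphi=-\varphi'$ and $y^2\varphi=\varphi-(y\varphi)'$ over $[A,B]$ gives \eqref{eq:mom}.
\end{proof}

\begin{rem}
The feedback form of $\lambda$ was not used. Hence $\lambda^*$ remains optimal among all progressively measurable processes of densities on $[a,b]$.
\end{rem}

\subsection{Vanishing exploration}

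The convergence to the classical problem, also obtained by \citet{CNN}, follows from \eqref{eq:key}.

\begin{cor}
Let $\cC=[a,b]$. As $m\to0$, $v(t,x;m)\to\ln x+g(\pi^0)(T-t)$, and $\lambda^*$ converges weakly to the Dirac measure at $\pi^0$.
\end{cor}

\begin{proof}
The density $\lambda^*=e^{(g-c)/m}$ integrates to one, so $e^c$ is the $L^{1/m}[a,b]$ norm of $e^g$. Therefore $c\to\max_{[a,b]}g=g(\pi^0)$. As $\pi^0$ is the only maximizer, $\lambda^*\to0$ uniformly outside each neighbourhood of $\pi^0$.
\end{proof}

\section{Constrained investment with exploration for quadratic utility}\label{se:quad}

Let $U(x)=Kx-\frac\varepsilon2x^2$ with $K,\varepsilon>0$. Following Section 6 of \citet{CNN}, wealth may now take any real value, and the action is the amount $\theta$ held in the stock. It is restricted to
\[
I(s,x):=[a_0(s)-\alpha x,\ b_0(s)-\alpha x],
\]
where $a_0<b_0$ are continuous functions on $[0,T]$. A policy is a jointly measurable family of densities $\lambda(\cdot\,|s,x)$ on $I(s,x)$, and
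\begin{equation}\label{eq:Xq}
dX_s=\Big(rX_s+(\mu-r)\int\theta\lambda_s\,d\theta\Big)ds+\sigma q_s\,dW_s,
\qquad q_s:=\Big(\int\theta^2\lambda_s\,d\theta\Big)^{1/2}.
\end{equation}
The reward $R^\lambda$ and admissibility are defined as before, with $U$ in place of $\ln$ and without positivity of $X$. Denote the optimal value function by $\widetilde v$, and put
\[
z(s):=\frac K\varepsilon e^{-r(T-s)},\qquad k(s):=\varepsilon e^{-(\rho^2-2r)(T-s)},\qquad \widetilde\beta(s):=\sqrt{\frac{m}{\sigma^2k(s)}},
\]
\[
f(s):=\Phi\Big(\frac{b_0(s)-\alpha z(s)}{\widetilde\beta(s)}\Big)-\Phi\Big(\frac{a_0(s)-\alpha z(s)}{\widetilde\beta(s)}\Big).
\]

\begin{thm}\label{thm:quad}
The unique optimal policy is
\[
\widetilde\lambda^*(\cdot\,|s,x)=\cN\big(\cdot\,\big|\,\alpha(z(s)-x),\,\widetilde\beta(s)^2\big)\big|_{I(s,x)}.
\]
For $(t,x)\in[0,T]\times\R$ and $\tau:=T-t$,
\begin{equation}\label{eq:vq}
\begin{aligned}
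\widetilde v(t,x;m)={}&-\frac\varepsilon2x^2e^{-(\rho^2-2r)\tau}+Kxe^{-(\rho^2-r)\tau}+\frac{K^2}{2\varepsilon}\big(1-e^{-\rho^2\tau}\big)\\
&+\frac m4(\rho^2-2r)\tau^2+\frac{m\tau}2\ln\frac{2\pi_em}{\varepsilon\sigma^2}+m\int_t^T\ln f(s)\,ds .
\end{aligned}
\end{equation}
\end{thm}

The proof, in Appendix~\ref{ap:quad}, repeats that of Theorem~\ref{thm:con} with $-\frac k2(X-z)^2$ in place of $\ln X$.

\begin{rem}
This is Theorem 6.1 of \citet{CNN}, except that the third term of \eqref{eq:vq} has a minus sign in the arXiv version of that paper. The sign can be checked on their Corollary 6.2, which has neither constraints nor exploration. There the minus sign would make the value at $x=0$ negative for $t<T$, although not investing yields $U(0)=0$.
\end{rem}

\section{Conclusion}\label{se:concl}

For logarithmic utility, the optimal exploratory policy is the normalized exponential of the classical growth rate divided by $m$. It is a truncated Gaussian because the growth rate is a concave parabola restricted to an interval. Any other policy loses exactly $m$ times its expected accumulated relative entropy with respect to this density. Quadratic utility can be treated in the same way because, for the constraints of Section~\ref{se:quad}, the normalizing constant again does not depend on wealth.

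\appendix

\section{Proof of Theorem \ref{thm:unc}}\label{ap:unc}

We first prove \eqref{eq:gap} for an arbitrary interval $\cC$. If $\E\langle N\rangle_T<\infty$, then $\E[N_T]=0$ and \eqref{eq:gap} holds. Suppose that $\E\langle N\rangle_T=\infty$. We show that both sides of \eqref{eq:gap} equal $-\infty$.

The leading term of $m\ln\lambda^*$ is $-\sigma^2\pi^2/2$, so $p:=\lambda^*\exp\{(\sigma^2\pi^2/4-\kappa)/m\}$ is a probability density on $\cC$ for a suitable constant $\kappa$. When $q_s<\infty$, the inequality $D(\lambda_s|p)\ge0$ reads $mD(\lambda_s|\lambda^*)\ge\sigma^2q_s^2/4-\kappa$. Hence
\begin{equation}\label{eq:coer}
m\int_t^TD(\lambda_s|\lambda^*)\,ds\ge\tfrac14\langle N\rangle_T-\kappa\,(T-t),
\end{equation}
and the right side of \eqref{eq:gap} is $-\infty$.

For the left side, let $M:=\exp(N/4-\langle N\rangle/32)$. This is a positive local martingale, so $\E[M_T]\le1$. Since $N_T-\langle N\rangle_T/8=4\ln M_T\le4M_T$, relations \eqref{eq:path} and \eqref{eq:coer} give
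\[
R^\lambda\le\ln x+(c+\kappa)(T-t)+4M_T-\tfrac18\langle N\rangle_T .
\]
Thus $\E[R^\lambda]=-\infty$, and \eqref{eq:gap} is proved.

By \eqref{eq:gibbs}, $J(t,x;\lambda)\le\ln x+c\,(T-t)$, with equality exactly when $\lambda_s=\lambda^*$ a.e. For $\cC=\R$, the first two moments of $\lambda^*$ are $\alpha$ and $(\rho^2+m)/\sigma^2$. Under $\lambda^*$, equation \eqref{eq:X} is therefore the stated linear equation, whose unique solution is a geometric Brownian motion. So $\lambda^*$ is admissible and attains the bound. \qed

\section{Proof of Theorem \ref{thm:quad}}\label{ap:quad}

We use two standard facts on stochastic differential equations with a deterministic initial value; see \citet[Theorems 5.2.5 and 5.2.9, Problem 5.3.15]{KS}. If the coefficients grow at most linearly in the state, uniformly in time, then every solution satisfies $\E\sup_{s\le T}|X_s|^4<\infty$. If they are also uniformly Lipschitz in the state, then there is a unique strong solution.

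The truncation constant of $\widetilde\lambda^*(\cdot\,|s,x)$ is $f(s)$, which is positive, continuous and independent of $x$. The analogue of \eqref{eq:key} on $I(s,x)$ is therefore
\[
-\frac{\sigma^2k(s)}2\big(\theta+\alpha(x-z(s))\big)^2=\widetilde c(s)+m\ln\widetilde\lambda^*(\theta|s,x),
\qquad \widetilde c(s):=\frac m2\ln\frac{2\pi_em}{\sigma^2k(s)}+m\ln f(s).
\]
Let $X$ solve \eqref{eq:Xq} for a policy $\lambda$, and put $Y_s:=X_s-z(s)$. Since $z'=rz$ and $k'=(\rho^2-2r)k$, It\^o's formula gives
\begin{align*}
d\Big(\frac k2Y_s^2\Big)
&=\frac k2\Big(\rho^2Y_s^2+2(\mu-r)Y_s\int\theta\lambda_s\,d\theta+\sigma^2q_s^2\Big)ds+\sigma kY_sq_s\,dW_s\\
&=\frac{\sigma^2k}2\int(\theta+\alpha Y_s)^2\lambda_s\,d\theta\,ds+\sigma kY_sq_s\,dW_s .
\end{align*}
As $U(X_T)=\frac{K^2}{2\varepsilon}-\frac{k(T)}2Y_T^2$, we obtain
\begin{equation}\label{eq:pathq}
\begin{aligned}
R^\lambda={}&\frac{K^2}{2\varepsilon}-\frac{k(t)}2\big(x-z(t)\big)^2+\int_t^T\widetilde c(s)\,ds\\
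&-m\int_t^TD\big(\lambda_s\,\big|\,\widetilde\lambda^*(\cdot\,|s,X_s)\big)\,ds-\sigma\int_t^Tk(s)Y_sq_s\,dW_s .
\end{aligned}
\end{equation}
The first line expands to the right side of \eqref{eq:vq}.

There is a constant $C$ with $|\theta|\le C(1+|x|)$ on $I(s,x)$, so the coefficients of \eqref{eq:Xq} have linear growth for every policy. The fourth-moment bound gives $\E\int_t^TY_s^2q_s^2\,ds<\infty$, and the stochastic integral in \eqref{eq:pathq} has mean zero. By \eqref{eq:gibbs}, $\E[R^\lambda]$ is at most the right side of \eqref{eq:vq}, with equality exactly when $\lambda_s=\widetilde\lambda^*(\cdot\,|s,X_s)$ a.e.

It remains to check that $\widetilde\lambda^*$ is admissible. Under $\widetilde\lambda^*(\cdot\,|s,x)$, the law of $\theta+\alpha x$ does not depend on $x$. Its mean $u(s)$ and variance $w(s)$ are continuous in $s$. The coefficients of \eqref{eq:Xq} are
\[
rx+(\mu-r)\big(u(s)-\alpha x\big)\qquad\text{and}\qquad\sigma\sqrt{\big(u(s)-\alpha x\big)^2+w(s)} .
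\]
Both are uniformly Lipschitz in $x$, so there is a unique strong solution. Its expected reward is finite by \eqref{eq:pathq}. \qed

\begin{rem}
For $a_0=-\infty$ and $b_0=\infty$, the same proof gives Theorem~\ref{thm:quad} with $f=1$ among admissible policies that also satisfy $\E\int_t^Tq_s^2\,ds<\infty$, a class that contains $\widetilde\lambda^*$. Indeed, this condition implies $\E\sup_sY_s^2<\infty$, so the stochastic integral in \eqref{eq:pathq} has mean zero by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. We make no claim about the unconstrained quadratic problem without this condition.
\end{rem}

\end{document}
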